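# Linear Programming Hardness of L₁ Image Restoration Under a Fixed Two-Dimensional Uniform Blur and Its Application to Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*— Least-squares restoration of a blurred image with N pixels takes O(N log N) operations, and an equally fast method has long been sought for the robust L₁ model. This paper shows that, for two-dimensional uniform blur and high accuracy, such a method would solve dense linear programs in nearly linear time. Fix a periodic k₁×k₂ uniform blur with k₁, k₂ ≥ 2, the unit regularization operator, and a parameter 0 < λ < 1. A linear program with n variables, n constraints and bounded data is written into the gray values of an image with n² pixels, up to logarithmic factors, with polynomial loss of accuracy. The same holds for anisotropic total variation with a k×k uniform blur, k ≥ 3, and 0 < λ < (k−2)/(2k²). When missing observations and pixelwise bounds are allowed, all finite rational kernels are classified. Collinear support permits nearly linear time. Every other kernel encodes linear programs, with polynomial loss if it is centrally symmetric and at most exponential loss otherwise. As an application, nonexpansive recurrent networks with polynomial gains need exponentially many steps, on worst-case high-precision inputs, to approach an optimal image in the first model.**

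***Index Terms*— Computational complexity, image restoration, L₁ estimation, linear programming, recurrent neural network, total variation.**

## I. Introduction

The least absolute deviation criterion is a standard remedy for non-Gaussian noise in image restoration [1]–[3]. Its drawback is cost. The least-squares solution follows from a few fast Fourier transforms, whereas the L₁ solution requires a large linear program (LP). That LP is very special: its matrix is a small convolution, it is known in advance, and only the observed image changes. It is natural to hope that this structure can be turned into a fast algorithm.

Three types of algorithms pursue this hope. The first consists of iterations with cheap steps, including recurrent neural networks. Xia, Sun, and Zheng [1] gave a globally convergent discrete-time network with a fixed step length and studied restoration under a 1×60 motion blur and a 5×5 uniform blur. They called for fast restoration algorithms but did not bound the number of steps. The second type uses network flows. It solves anisotropic total variation (TV) denoising [4], and flows now take almost linear time [5], but this approach has not been extended to general blur. The third type consists of interior point methods [2]. They take nearly linear time at bounded treewidth [6] and about N^{3/2} operations on two-dimensional grids [7].

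Several restricted problems are known to be as hard as general LP. Examples are two-commodity flow [8], [9], three-way transportation [10], the local marginal polytope [11], and basis pursuit [12]. The linear systems associated with isotropic TV on general graphs are as hard as general linear systems [13]. We follow these works in simulating arithmetic by small gadgets. They, however, have a matrix, a graph, or tables of costs or capacities at their disposal. In the standard restoration model the operator and all weights are fixed, and the observed image is the only input. To our knowledge, no hardness result was known for that model.

This paper proves that the image alone suffices. For every two-dimensional uniform blur with the unit regularization operator and 0 < λ < 1, a high-accuracy algorithm with running time about N^τ solves dense LPs in time about n^{2τ}. A similar result holds for TV in a stated range of λ. The main idea is a periodic dual certificate. It turns a sublattice of the observations into inequalities, which outliers in the image can switch off individually. For the model with missing observations and pixelwise bounds, we also show that collinearity of the support separates the easy kernels from those that encode LPs. The two blurs of [1] lie on opposite sides.

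The rest of the paper is arranged as follows. Section II defines the models and the reduction. Section III proves the hardness and classification theorems. Section IV applies them to recurrent neural networks, and Section V concludes.

## II. L₁ Restoration Problem and Reduction

### A. Problem and Existing Algorithms

Images are arrays on the periodic $s\times s$ grid, and $N=s^2$. A kernel is a fixed nonzero, finitely supported function $h:\mathbb Z^2\to\mathbb Q$, acting by
$$(Hf)(p)=\sum_a h(a)f(p+a).$$
The $k_1\times k_2$ uniform blur has $h=1/(k_1k_2)$ on $\{0,\dots,k_1-1\}\times\{0,\dots,k_2-1\}$. The standard model [1, eq. (20)] is
$$\min_f\ \Phi(f)=\|Hf-g\|_1+\lambda\|Qf\|_1, \tag{1}$$
where $\lambda$ is a fixed rational number. We take either $Q=I$ or the anisotropic TV operator $Q=(\partial_1,\partial_2)$. Here $\partial_1f(i,j)=f(i+1,j)-f(i,j)$, and $\partial_2$ is defined likewise.

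We also consider a set $E$ of observed positions and finite pixelwise bounds:
$$\min_f\ \Phi(f)=\sum_{p\in E}|(Hf-g)(p)|+\lambda\|f\|_1\quad\text{s.t. } f^-\le f\le f^+ . \tag{2}$$
Such bounds are part of the estimation problem of [1]. Missing observations arise when detected impulse noise is discarded [14]. An image is *admissible* if it obeys the bounds, if there are any.

Our benchmark is the dense LP
$$\min\ c^Tz\quad\text{s.t. } Bz\le d,\quad z\in[0,1]^n, \tag{3}$$
with $n$ constraints and with the entries of $B$ and $c$ in $[-1,1]$. An *$\varepsilon$-solution* of a feasible instance is a point $z\in[0,1]^n$ that violates each constraint by at most $\varepsilon$ and has $c^Tz\le\mathrm{opt}+\varepsilon$. The fastest high-accuracy methods known to us take at least matrix multiplication time $n^{\omega+o(1)}$ [15], [16].

Throughout, $C$ denotes constants that depend only on the kernel and $\lambda$.

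### B. Proposed Reduction

We work with the normal form
$$Ax=b,\qquad x\in[0,1]^n,\qquad A\in\{-1,0,1\}^{n\times n}. \tag{4}$$
Let $K\in[1,n]$ be an integer bounding the number of nonzeros in each row of $A$, and assume $|b_i|\le K$.

*Definition 1:* A restoration model *encodes LPs with loss $\ell(n)$* if the following can be computed from (4) in $O(n^2)$ arithmetic operations: an instance with $N=O(n^2)$ pixels, a number $\Phi_0$, and a readout $x(f)\in[0,1]^n$. Each coordinate of the readout is a clipped affine function of at most two pixels. We require two properties.

1. If (4) is feasible, some admissible $f$ has $\Phi(f)=\Phi_0$.
2. Every admissible $f$ satisfies $\|Ax(f)-b\|_\infty\le\ell(n)\,(\Phi(f)-\Phi_0)$.

The encoding is *stable* if $\ell$ is a polynomial and the numbers in the instance have $O(L+\log n)$ bits whenever $b$ has $L$ binary digits.

In particular, $\min\Phi=\Phi_0$ if and only if (4) is feasible.

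The reduction to (1) passes through a *grid system*. Its unknowns are $X(m,l)$ for $0\le m,l\le M$. Each vertex has an interval $[X^-(m,l),X^+(m,l)]$. Some unit faces are *selected*, and each selected face imposes
$$\Delta X(m,l):=X(m,l)-X(m+1,l)-X(m,l+1)+X(m+1,l+1)\ge0. \tag{5}$$
A vertex with interval $\{0\}$ is called *pinned*.

## III. Complexity of the L₁ Restoration Problem

### A. Uniform Blur

Two lemmas prepare the main theorem.

*Lemma 1:* Suppose that a model encodes LPs stably. Suppose also that it can be solved to additive accuracy $\varepsilon$ in time $N^\tau\operatorname{polylog}(N/\varepsilon)$ on data with $O(\log(N/\varepsilon))$ bits, where $\tau\ge1$. Then an $\varepsilon$-solution of every feasible instance of (3) can be found in time $n^{2\tau}\operatorname{polylog}(n/\varepsilon)$.

*Proof:* We may assume $|d_i|\le n$. Append the row $c^Tz\le\theta$ and bisect on $\theta\in[-n,n]$. It suffices to find a point with violation at most $\varepsilon/2$ whenever the resulting system is feasible, because each returned point can be checked directly.

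Round the coefficients to $O(\log(n/\varepsilon))$ digits and relax the right-hand sides slightly. This can be done so that feasibility is preserved and solutions of the new system violate the old one by at most $\varepsilon/4$. Divide the rows by a power of two between $4n$ and $8n$. Each row then becomes an equation with a slack variable in $[0,1]$, and its coefficients have $L=O(\log(n/\varepsilon))$ digits.

Put $z_{j,0}=z_j$. For $1\le t\le L$, add variables with
$$z_{j,t}=z'_{j,t},\qquad z_{j,t}+z'_{j,t}=z_{j,t-1}.$$
Then $z_{j,t}=2^{-t}z_j$, so every row can be written with coefficients $0,\pm1$. After padding, this is a system (4) of size $O(nL)$.

A residual of at most $\delta$ in that system gives $|z_{j,t}-2^{-t}z_j|\le2\delta$. It therefore gives a violation $O(n^2L\delta)$ in the unscaled rows. By Definition 1, it is enough to restore an image with $O(n^2L^2)$ pixels to accuracy $\varepsilon/\mathrm{poly}(nL)$. ∎

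*Lemma 2:* From (4) one can build, in $O(n^2)$ operations, a grid system with $M=O(n)$ and pinned border. All interval endpoints lie in $\{0,1,\pm2K,b_1,\dots,b_n\}$. There are vertices $q_1,\dots,q_n$ with interval $[0,1]$ such that the following hold.

1. Every solution $x$ of (4) extends to a solution $X$ with $X(q_j)=x_j$.
2. If $X$ violates each grid constraint by at most $\varepsilon$, then the values $x_j=X(q_j)$ satisfy $\|Ax-b\|_\infty\le Cn^2\varepsilon$.

*Proof:* Vertices outside the parts described below are pinned. The others have interval $[-2K,2K]$ unless stated otherwise.

*Wires.* A wire is a horizontal or vertical run of consecutive vertices. Both faces adjacent to each of its edges are selected. Two wires either cross at a vertex interior to both, or stay at $\ell_\infty$-distance at least 2.

If an edge has end values $p,q$ and neither end is a crossing, its two faces give $p-q\ge0$ and $q-p\ge0$.

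At a crossing with value $z$, let $a,a'$ be the values to the left and right, and let $c,c'$ be those below and above. The four faces give
$$z-a-c\ge0,\quad z-a'-c'\ge0,\quad a+c'-z\ge0,\quad a'+c-z\ge0.$$
The left-hand sides add to zero, so all of them vanish. Hence $a=a'$, $c=c'$, and $z=a+c$.

Each wire therefore carries one value, and crossing wires do not interact. If the crossing vertex is pinned, we say that the wires are *joined*. They then carry opposite values.

*Adders.* Take the following block of vertices, where 0 means pinned, and select its four faces:
$$\begin{matrix} w&r&0\\ 0&p&q\\ u&0&v\end{matrix}$$
Here $u$ and $v$ are the upper ends of vertical wires, and $w$ is the right end of a horizontal wire. The faces of these wires meet the block only in $u,v,w$ and pinned vertices. The faces of the block give
$$u+p\ge0,\quad q-p-v\ge0,\quad r-p-w\ge0,\quad p-q-r\ge0.$$
Their sum is $u-v-w\ge0$. If $u=v+w$, all four hold with equality for $p=-u$, $q=v-u$, $r=w-u$. A left–right reflection changes the sign of $\Delta$. The reflected block therefore imposes $u\le v+w$ and admits the same assignment.

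Now take three horizontal wires with values $Y_1,Y_2,Y_3$, and place an adder above them. Join its vertical wires to $Y_1$ and $Y_2$. Connect its horizontal wire to $Y_3$ through one more vertical wire, joined at both crossings. Then $u=-Y_1$, $v=-Y_2$, $w=Y_3$, and the adder imposes $Y_2\ge Y_1+Y_3$. With a reflected adder beside it, we obtain $Y_2=Y_1+Y_3$ in an area of constant size.

*Layout.* Use an $n\times n$ array of cells of constant size, with cell $(i,j)$ in strip $i$ and band $j$. A horizontal wire carrying $x_j$ runs through all of band $j$. One of its noncrossing vertices is $q_j$.

Cell $(i,j)$ contains two short horizontal wires, with values $y^-_{ij}$ and $y^+_{ij}$, and enforces
$$y^+_{ij}=y^-_{ij}+A_{ij}x_j .$$
For $A_{ij}=\pm1$ it uses a pair of adders. For $A_{ij}=0$ it uses a vertical wire joined to both short wires. Another vertical wire enforces $y^-_{i,j+1}=y^+_{ij}$. Each cell contains a bounded number of wires, so they can be given separate rows and columns with the required spacing. Finally, intervals at noncrossing vertices impose $y^-_{i1}=0$ and $y^+_{in}=b_i$.

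A solution of (4) has partial sums bounded by $K$. All the values assigned above then lie in $[-2K,2K]$, which proves the first claim. If the constraints hold up to $\varepsilon$, each local deduction holds up to $C\varepsilon$. The value $x_j$ drifts by at most $Cn\varepsilon$ along its wire. Summing over the $n$ cells of a strip proves the second claim. ∎

We now place the grid system inside an image.

*Theorem 1:* Let $H$ be the $k_1\times k_2$ uniform blur with $k_1,k_2\ge2$, let $Q=I$, and let $0<\lambda<1$. Then model (1) encodes LPs stably, with loss $Cn^2$. The gray values of $g$ are bounded by $CK$.

*Proof:* Take the grid system of Lemma 2 and put $s=2k_1k_2(M+2)$. Call the positions $(k_1m,k_2l)$ *nodes*, and identify the face $(m,l)$ with the node $(k_1m,k_2l)$. Extend the grid system to all nodes by pinned vertices and unselected faces.

For an image $u$, let $W_u=k_1k_2Hu$ be its array of window sums. Then
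$$\partial_1\partial_2W_u(i,j)=u(i,j)-u(i+k_1,j)-u(i,j+k_2)+u(i+k_1,j+k_2). \tag{6}$$

*Step 1: A dual certificate.* For $\nu=1,2$, let $\alpha_\nu(i)=1/2$ if $k_\nu$ divides $i$, and let $\alpha_\nu(i)=-1/(2(k_\nu-1))$ otherwise. Any $k_\nu$ consecutive values of $\alpha_\nu$ sum to zero. Define
$$\sigma(i,j)=\lambda+(1-\lambda)\bigl(\alpha_1(i)+\alpha_2(j)\bigr).$$
Then $H^T\sigma$ is identically $\lambda$, and $\sigma=1$ at the nodes. Elsewhere $2\lambda-1\le\sigma\le(1+\lambda)/2$, so $|\sigma|\le1-\eta$ for a constant $\eta>0$.

Put $\Phi_0=\langle\sigma,g\rangle$ and $R=g-Hf$. Writing $t_-=\max(-t,0)$, we obtain
$$\Phi(f)-\Phi_0=\sum_{\text{non-nodes}}(|R|-\sigma R)+2\sum_{\text{nodes}}R_-+2\lambda\sum f_- . \tag{7}$$
Each term of the first sum is at least $\eta|R|$.

*Step 2: The observed image.* For a grid array $X$, define an image $U_X$ by
$$U_X(k_1m-a,\;k_2l-a')=-(-1)^{a+a'}X(m,l),\qquad a,a'\in\{0,1\},$$
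with $U_X=0$ elsewhere. These $2\times2$ groups are disjoint. A window has a nonzero sum on a group only if it contains exactly one pixel of that group, and such a window starts at a node. It follows that
$$W_{U_X}=-\Delta X\ \text{ at the nodes},\qquad W_{U_X}=0\ \text{ elsewhere}. \tag{8}$$

Let $f^\circ(p)$ be the maximum of $-U_X(p)$ over all $X$ within the intervals. In particular,
$$f^\circ(k_1m,k_2l-1)=-X^-(m,l),\qquad f^\circ(k_1m,k_2l)=X^+(m,l).$$
Let $R^\circ=8K$ at the nodes of unselected faces, and let $R^\circ=0$ elsewhere. Set
$$g=Hf^\circ+R^\circ .$$
Thus an outlier is added at each face whose inequality is to be switched off.

*Step 3: Feasible systems.* Let $X$ solve the grid system, and put $f=f^\circ+U_X$. Then $f\ge0$. By (8), $R=0$ off the nodes, and $R=R^\circ+\Delta X/(k_1k_2)$ at the nodes. This is nonnegative, by (5) on selected faces and by $|\Delta X|\le8K$ on the others. Hence (7) vanishes.

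*Step 4: Readout.* Take any image $f$, and put $u=f-f^\circ$ and $\varepsilon=\Phi(f)-\Phi_0$. By (7),
$$\sum_{\text{non-nodes}}|W_u|\le C\varepsilon,\qquad W_u\le C\varepsilon\ \text{ at selected faces},\qquad u\ge-f^\circ-C\varepsilon . \tag{9}$$

The border of the grid is pinned. So $f^\circ$ vanishes on the columns $-1,\dots,k_1-2$ and on the rows $-1,\dots,k_2-2$. These two bands are covered by the windows starting at $(-1,j)$ and $(i,-1)$, which are not nodes. In each such window, every entry of $u$ is at least $-C\varepsilon$ and the sum is at most $C\varepsilon$. Therefore $|u|\le C\varepsilon$ on both bands.

Define
$$X(m,l)=u(k_1m,k_2l-1),\qquad X'(m,l)=u(k_1m,k_2l).$$
By (6), $\Delta X(m,l)$ equals $-W_u(k_1m,k_2l)$ plus three signed non-node terms. Likewise, $\Delta X'(m,l)$ equals $+W_u(k_1m,k_2l)$ plus three signed non-node terms. Each non-node term occurs a bounded number of times, so
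$$\sum_{m,l}|\Delta(X+X')(m,l)|\le C\varepsilon .$$
Both $X$ and $X'$ are $O(\varepsilon)$ when $m=0$ or $l=0$. Summing $\Delta(X+X')$ over a rectangle therefore gives $|X+X'|\le C\varepsilon$ at every vertex.

Now (9) yields $X\ge X^--C\varepsilon$ and $X'\ge-X^+-C\varepsilon$, whence $X\le X^++C\varepsilon$. It also yields $\Delta X\ge-C\varepsilon$ on selected faces. Let $x_j(f)$ be $X(q_j)$ clipped to $[0,1]$. Lemma 2 gives $\|Ax(f)-b\|_\infty\le Cn^2\varepsilon$. The claims about size, bits, and gray values follow from the construction. ∎

*Remark 1:* The upper limit on $\lambda$ is sharp. For $\lambda\ge1$ the zero image is optimal, since $\|g\|_1\le\|g-Hf\|_1+\|f\|_1$. Also, when (4) is feasible, Step 3 shows that $g\ge0$ and that some optimal image lies in $[0,4K]^N$. Adding this uniform gray-level constraint therefore does not remove the hardness.

The same grid system also works for TV regularization.

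*Theorem 2:* Let $H$ be the $k\times k$ uniform blur with $k\ge3$, let $Q=(\partial_1,\partial_2)$, and let $0<\lambda<(k-2)/(2k^2)$. Then model (1) encodes LPs stably, with loss $Cn^2$.

*Proof:* Keep $s$, $W_u$, $U_X$, and $R^\circ$ from the preceding proof, and write $\alpha=\alpha_1=\alpha_2$. Let $J=[-k,s/2-k)$. Put $t=1$ on $J$ and $t=-1$ off $J$. Then $t$ is constant on each block $[km,km+k)$.

*Certificate.* Let $\beta(i)$ equal $-\lambda k\,t(i)$ for $i\equiv0\pmod k$, equal $\lambda k\,t(i)$ for $i\equiv1\pmod k$, and vanish otherwise. Telescoping within the blocks gives
$$\sum_{i,j}\beta(i)(Hf)(i,j)=\lambda\sum_{i,j}t(i)\,\partial_1f(i,j).$$
The analogous identity holds in the second coordinate. Define
$$\sigma(i,j)=\alpha(i)+\alpha(j)+\beta(i)(1-2\alpha(j))+\beta(j)(1-2\alpha(i)).$$
Every term containing $\alpha$ is annihilated by $H^T$, and $\sigma=1$ at the nodes. If $k$ divides exactly one of $i,j$, then
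$$|\sigma|\le\frac{k-2+2\lambda k^2}{2(k-1)}<1 .$$
If $k$ divides neither, then $|\sigma|\le(1+2\lambda k^2)/(k-1)<1$. Consequently (7) holds with its last sum replaced by
$$2\lambda\sum_{i,j}\Bigl[(t(i)\partial_1f)_-+(t(j)\partial_2f)_-\Bigr].$$

*Observed image.* In the columns $km-2,\,km-1,\,km$, the image $\partial_1U_X$ has the values $(1,-2,1)X(m,l)$ in row $kl$, and their negatives in row $kl-1$. These groups are disjoint because $k\ge3$.

For $i\in J$, let $e(i,j)$ be the maximum of $-\partial_1U_X(i,j)$ over all $X$ within the intervals. Each group contributes $2(X^+-X^-)\ge0$ to the sum of $e$ along each of its two rows. We can therefore extend $e$ by nonpositive values outside $J$ so that every row sums to zero. Integrating along the rows gives an image $f^1$ with $\partial_1f^1=e$ and entries $O(nK)$.

Choose a periodic sequence $T$ with $T(j+1)-T(j)=t(j)$. Put
$$f^\circ(i,j)=f^1(i,j)+DT(j),\qquad g=Hf^\circ+R^\circ .$$
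Here the integer $D=O(nK)$ is large enough that $t(j)\,\partial_2(f^\circ+U_X)\ge0$ for all $X$ within the intervals. By the choice of $e$, we also have $t(i)\,\partial_1(f^\circ+U_X)\ge0$. Step 3 of the preceding proof now applies.

*Readout.* Put $u=f-f^\circ$, $z=\partial_1u$, and $\varepsilon=\Phi(f)-\Phi_0$. The first two estimates in (9) hold, and $z\ge-e-C\varepsilon$ in the columns $J$.

Consider the windows starting at $(-2,j)$, and those starting at $(i,-1)$ whose columns lie in $J$. On these windows $e=0$. Their sums $W_z=\partial_1W_u$ involve only non-nodes. As before, $|z|\le C\varepsilon$ on them.

Define $X(m,l)=z(km,kl)$ and $X'(m,l)=z(km,kl-1)$. By (6), their mixed differences are values of $\partial_1^2\partial_2W_u$. Since $k\ge3$, each such value involves exactly one node. The coefficient of that node is $-1$ for $\Delta X$ and $+1$ for $\Delta X'$. Moreover, $e(km,kl)=-X^-(m,l)$ and $e(km,kl-1)=X^+(m,l)$. The rest of Step 4 applies unchanged. ∎

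### B. Arbitrary Kernels

We turn to model (2). A kernel is *centrally symmetric* if $h(c-a)=h(a)$ for some $c\in\mathbb Z^2$ and all $a$. This includes the usual truncated Gaussian and disk kernels.

A *Pascal system* has a variable $G(p,t)$ and an interval at each site with $p+t$ even. Each site also has the rule
$$G(p,t)=G(p-1,t-1)+G(p+1,t-1), \tag{10}$$
which is either kept or dropped. A site is *off* if its variable is pinned to zero and its rule is dropped. It is *on* if its rule is kept and its interval is $[-Cn,Cn]$, with $C$ sufficiently large.

*Lemma 3:* Suppose that the support of $h$ is not contained in a line. Then every Pascal system that is off outside an $O(n)\times O(n)$ region is represented by an instance of (2) with $\lambda=0$, $g=0$, and $N=O(n^2)$, in the following sense.

1. Every solution $G$ gives an admissible image with $\Phi=0$.
2. Every admissible image $f$ gives an array $G$ within the intervals, whose entries are multiples of single pixels. Its total residual in the kept rules is at most $\ell\,\Phi(f)$.

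Here $\ell=2^{O(n)}$. If $h$ is centrally symmetric, then $\ell=O(1)$, and all scale factors come from a fixed finite set.

*Proof:* We take the torus large enough to avoid wraparound. Pixels that are not used are pinned to zero, and positions that are not used are omitted from $E$.

*Step 1: Reduction to three or four points.* Let $S$ be the support of $h$. Choose a triangle $a,b,c\in S$ of maximal area, and let $\Gamma$ be the lattice generated by $b-a$ and $c-a$. Use only observations in $\Gamma$ and pixels in $a+\Gamma$. The effective support is then $S\cap(a+\Gamma)$.

By maximality, the barycentric coordinates of every point of $S$ have absolute value at most 1. On $a+\Gamma$ they are integers. The only possible points besides $a,b,c$ are therefore $b+c-a$, $a+c-b$, and $a+b-c$. Any two of these form, with a suitable original vertex, a triangle of twice the area. So at most one of them occurs, and the effective support is a triangle or a parallelogram.

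If $h$ is centrally symmetric, we make a different choice. Place the center at the origin, and choose $a,b\in S$ maximizing $|\det(a,b)|$. Every point of $S$ has coordinates in $[-1,1]$ in the basis $a,b$. For the lattice $\Gamma$ generated by $a+b$ and $a-b$, we get $S\cap(a+\Gamma)=\{\pm a,\pm b\}$. This is a parallelogram whose opposite corners have equal weights.

*Step 2: From a parallelogram to a triangle.* After a linear change of coordinates, the pixels are the points of $\mathbb Z^2$ with even coordinate sum, and the observations are the points with odd sum. Each observation involves its left, right, lower, and upper neighbors, with nonzero weights $\gamma_1,\gamma_2,\gamma_3,\gamma_4$. In the symmetric case, $\gamma_1=\gamma_2$ and $\gamma_3=\gamma_4$.

Modulo 4 in both coordinates, use only
$$\text{pixels }(0,0),(2,0),(0,2),(1,3),\qquad\text{observations }(1,0),(3,0),(0,1),(1,2).$$
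Write $F(m,l)=f(4m,4l)$. Setting the last three types of observations to zero gives, in one period,
$$f(2,0)=-\frac{\gamma_2}{\gamma_1}F(1,0),\qquad f(0,2)=-\frac{\gamma_3}{\gamma_4}F(0,0),\qquad f(1,3)=\frac{\gamma_1\gamma_3}{\gamma_4^2}F(0,0).$$
Give these auxiliary pixels intervals wide enough to contain the stated values. The observation at $(4m+1,4l+4)$ then equals
$$\gamma_1F(m,l+1)-\frac{\gamma_2^2}{\gamma_1}F(m+1,l+1)+\frac{\gamma_1\gamma_3^2}{\gamma_4^2}F(m,l).$$
We may keep or omit each such observation, and we may bound each $F(m,l)$ freely. This is a three-point kernel, and the elimination amplifies residuals only by a constant. In the symmetric case, its three weights have equal absolute value.

*Step 3: Scaling.* In suitable lattice coordinates, a three-point observation is
$$w_0F(z)+w_1F(z+e_1)+w_2F(z+e_2).$$
Put $\rho_\nu=-w_0/w_\nu$ and $F(z)=\rho_1^{z_1}\rho_2^{z_2}G(z)$. The observation becomes
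$$w_0\rho_1^{z_1}\rho_2^{z_2}\bigl[G(z)-G(z+e_1)-G(z+e_2)\bigr].$$
With $(p,t)=(z_1-z_2,-z_1-z_2)$, the bracket is the residual of (10). The scale factors and their inverses are at most $2^{O(n)}$. In the symmetric case, $|\rho_1|=|\rho_2|=1$. ∎

*Lemma 4:* From (4) one can build, in $O(n^2)$ operations, a Pascal system on an $O(n)\times O(n)$ region with the following properties. It has $n$ input sites with interval $[0,1]$, and every solution of (4) extends to a solution of the system. If $G$ lies within the intervals and has total residual $\delta$, its input values satisfy $\|Ax-b\|_\infty\le Cn\delta$.

*Proof:* All sites not mentioned below are off.

*Tracks.* Let $\pi(t)=0,1,2,1$ for $t\equiv0,1,2,3\pmod4$. Track $r$ consists of the sites $(8r+\pi(t),t)$, from time 0 to the end of the construction. They are on, except that the rule at time 0 is dropped. Every later track site has exactly one parent in (10) that is not off. The track thus carries a constant value.

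*Operations.* Divide time into slots of length 16, and measure $t$ from the start of a slot. In one slot we can perform any of the following, on disjoint tracks or pairs of tracks.

1. To add track $r$ to track $r+1$, switch on $(8r+2+j,\,6+j)$ for $j=1,\dots,5$. This path leads from $(8r+2,6)$ to $(8r+8,12)$.
2. To add track $r+1$ to track $r$, switch on $(8r+8-j,\,4+j)$ for $j=1,\dots,5$. This path leads from $(8r+8,4)$ to $(8r+2,10)$.
3. To negate track $r$, pin $(8r+1,5)$ to zero but keep its rule. Give $(8r+2,4)$ the interval $[-Cn,Cn]$ with its rule dropped, and switch on $(8r+3,5)$.

In the first two cases, all other parents and children of the new sites are off. In the third case, the kept rule gives $G(8r+2,4)=-G(8r,4)$. This value passes through $(8r+3,5)$ to the track site $(8r+2,6)$.

These operations also give subtraction, so they generate $GL_2(\mathbb Z)$ on two adjacent tracks. In particular, a fixed number of slots suffices for each map
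$$(x,y)\mapsto(y+ax,\;x),\qquad a\in\{-1,0,1\}. \tag{11}$$

*Layout.* We use a systolic matrix–vector product [17]. Start $2n$ tracks with the values $x_n,\dots,x_1,y_1,\dots,y_n$, where the $y_i$ are initially pinned to zero. In round $i+j-1$, the values $x_j$ and $y_i$ are adjacent. Apply (11) to them with $a=A_{ij}$. After $2n-1$ rounds, the accumulators hold $Ax$. Give their final sites the intervals $\{b_i\}$.

All intermediate values of a solution are $O(n)$. With total residual $\delta$, each $x_j$ changes by at most $C\delta$ during the rounds. Each accumulator therefore has error at most $Cn\delta$. ∎

*Theorem 3:* Let $h$ be any fixed kernel.

1. Suppose that the support of $h$ is contained in a line. For every fixed $\lambda\ge0$, model (2) can be solved to additive accuracy $\varepsilon$ in expected time $N\operatorname{polylog}(NV/\varepsilon)$, where $V\ge1$ bounds the data. The same holds for (1) with $Q=I$ and $\lambda>0$.
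2. Otherwise, model (2) with $\lambda=0$ encodes LPs with loss $2^{O(n)}$ and with numbers of polynomial bit length. The encoding is stable if $h$ is centrally symmetric.

*Proof:* The second part follows from Lemmas 3 and 4, with $\Phi_0=0$.

The first part is an application of the following theorem of Dong, Lee, and Ye [6]. Consider an LP with $n$ box-constrained variables and an equality matrix of full row rank. Join two rows if they share a column, and suppose that a tree decomposition of width $w$ of this graph is given. Suppose that the feasible points have norm at most $R$ and that one of them has distance at least $r$ from all its bounds. Then a feasible point of cost at most $\mathrm{opt}+\delta\|c\|_2R$ can be found in expected time $\tilde O(nw^2\log(R/(\delta r)))$.

First fix at an endpoint every pixel whose interval is shorter than $\varepsilon/(CN)$. This changes the optimum by at most $\varepsilon/2$. Then write (2) with the equations
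$$(Hf)(p)-r^+_p+r^-_p=g(p)\quad(p\in E),\qquad f-v^++v^-=0,$$
and bound the new variables by $[0,CV]$. The matrix has full row rank. Taking the midpoints of the pixel intervals gives a feasible point with margin at least $\min(1,\varepsilon/(CN))$.

Since the support is collinear, the system splits along the cycles of the torus in the direction of that line. On each cycle it is cyclically banded with constant bandwidth. This gives a tree decomposition of constant width, and the cited theorem applies. For (1), add the bounds $|f(p)|\le\|g\|_1/\lambda$, which every optimal image satisfies. ∎

*Example 1:* Consider (1) with $Q=I$ and $0<\lambda<1$. The $1\times60$ motion blur of [1] is solvable in nearly linear time by Theorem 3. The $5\times5$ blur of [1] encodes dense LPs by Theorem 1. With TV regularization, the $5\times5$ blur does so for every $0<\lambda<0.06$ by Theorem 2.

## IV. Application to Recurrent Neural Networks

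This section draws three consequences for fast restoration. The first two concern all algorithms, and the third is unconditional.

*Corollary 1:* Consider the model of Theorem 1, that of Theorem 2, or model (2) with $\lambda=0$ and a centrally symmetric kernel of noncollinear support. Suppose that a network uses $N\operatorname{polylog}(N/\varepsilon)$ operations per step. Suppose that it reaches objective accuracy $\varepsilon$ in $N^\gamma\operatorname{polylog}(N/\varepsilon)$ steps, with $\gamma\ge0$, on all inputs with $O(\log(N/\varepsilon))$ bits per number. Then $\varepsilon$-solutions of (3) can be found in time $n^{2+2\gamma}\operatorname{polylog}(n/\varepsilon)$.

*Proof:* Apply Lemma 1 with $\tau=1+\gamma$. ∎

Thus a polylogarithmic step count would solve dense LPs in time nearly linear in their input size.

*Corollary 2:* In the model of Theorem 1, deciding whether $\min\Phi\le\Phi_0$ is P-complete. This remains true when the entries of $k_1k_2g$ are integers bounded by a constant.

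*Proof:* The problem is an LP, so it lies in P. For hardness, we use the circuit encoding of [18]. An AND gate $z=x\wedge y$ is expressed by
$$z+s_1=x,\qquad z+s_2=y,\qquad x+y-z+s_3=1,$$
with all variables in $[0,1]$. A NOT gate is expressed by $z+x=1$. Fixing the inputs, and fixing the output to 1, gives a system (4) with $K=4$ and integer $b$. The construction in Theorem 1 can be carried out in logarithmic space. ∎

For the third consequence, consider a network $u(t+1)=\mathcal T(u(t),g)$ with Euclidean state space. We call it *nonexpansive with gain $\Lambda$* if
$$\|\mathcal T(u,g)-\mathcal T(u',g')\|\le\|u-u'\|+\Lambda\|g-g'\|,$$
its initial state is a $\Lambda$-Lipschitz function of $g$, and its output is a $\Lambda$-Lipschitz function of the state. The number of neurons is unrestricted.

*Theorem 4:* In the model of Theorem 1, there are a constant $c>0$ and, for infinitely many $N$, two images $g,g'$ with the following property. Their gray values are bounded by a constant and have $O(\sqrt N)$ bits. Suppose that a nonexpansive network with gain $\Lambda$ outputs at step $t$, for both inputs, an image within $1/4$ of an optimal image at every pixel. Then
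$$t+1\ge2^{c\sqrt N}/\Lambda^2 .$$

*Proof:* Take the system
$$x_1=\beta,\qquad x'_j=x_j,\qquad x_{j+1}=x_j+x'_j\quad(1\le j<r),$$
with $\beta=0$ or $\beta=2^{1-r}$. Both cases are feasible. They force $x_r=0$ and $x_r=1$, respectively. Here $K=3$ and $N=\Theta(r^2)$.

Let $g,g'$ be the images given by Theorem 1. Only one interval of the grid system differs between the two cases, so $\|g-g'\|\le C2^{-r}$. By Step 4 with $\varepsilon=0$, the pixel that carries $x_r$ equals 0 in every optimal image for $g$, and equals 1 in every optimal image for $g'$.

The two outputs must therefore differ by at least $1/2$. By induction, they differ by at most $\Lambda^2(t+1)\|g-g'\|$. The bound follows for all large $r$. ∎

*Example 2:* Apply the network of [1] to (1) with $Q=I$, from a fixed initial state. Let $\hat D$ and $\hat d$ be the matrix $[H;\lambda I]$ and the vector $(g,0)$, both divided by the spectral norm of that matrix. With step length $\theta$, the update is
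$$u\mapsto u-\theta(I-Z)e(u),\qquad e(u)=u-P(u-Zu-q),$$
where
$$Z=\begin{pmatrix}0&\hat D^T\\-\hat D&0\end{pmatrix},\qquad q=(0,\hat d),$$
and $P$ is the projection onto $\mathbb R^N\times[-1,1]^{2N}$.

For two states, write $\delta u$ and $\delta e$ for the differences. Firm nonexpansiveness of $P$ and skew symmetry of $Z$ give the standard inequality of projection-contraction methods [19],
$$\langle\delta u,(I-Z)\delta e\rangle\ge\|\delta e\|^2 .$$
Since $\|I-Z\|^2=2$, the update is nonexpansive for $0<\theta\le1$, and its gain is constant. Theorem 4 therefore applies. This range includes the step lengths $0.7$ and $0.75$ used in [1].

*Remark 2:* These are worst-case statements about high accuracy. They do not exclude fast approximate restoration of typical images. They also do not apply to the fusion scheme of [1], which searches over combinations of a few least-squares solutions instead of solving (1).

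## V. Conclusion

This paper has shown that L₁ restoration under a fixed two-dimensional uniform blur contains dense linear programming, with the observed image as the only input. The result covers the unit regularization operator for every $0<\lambda<1$ and anisotropic TV in the range of Theorem 2. With missing observations and pixelwise bounds, a kernel either has collinear support and admits a nearly linear algorithm, or it encodes LPs. Nonexpansive recurrent networks with polynomial gains can need exponentially many steps on the uniform-blur model with the unit operator.

Three questions remain open here: the classification of nonuniform kernels without missing observations and bounds, the case of isotropic TV, and the exact time exponent. For the stable models, the exponent is at most $3/2$ by [7], and a value below $\omega/2$ would give dense LP algorithms faster than matrix multiplication.
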